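# Regular Ring-Linear LDPC Codes of Fixed Degree Approach the Random Coding Bounds for Lee Channels as the Modulus Grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bariffi, Bartz, Liva and Rosenthal derived random coding union (RCU) bounds for Lee channels and bounded the growth rate of the average Lee weight spectrum of regular low-density parity-check (LDPC) codes over $\mathbb Z/q\mathbb Z$. We show that these LDPC codes come close to the random coding benchmarks once the modulus is large. Fix degrees $3\le d_v<d_c$ and any sufficiently large $q$, prime or composite, and let the length $n$ grow. With high probability, the Lee weight spectrum of the code is at most that of a random code, and its error probability under minimum distance decoding obeys the RCU bounds, both up to a factor $\exp(O(nq^{1-d_v}))$. Its minimum Lee distance is then at least $1-O(q^{1-d_v})$ times the Gilbert–Varshamov distance. The gap to capacity of the ensemble under maximum likelihood decoding is $\Theta(q^{1-d_v})$ for prime powers $q$, and the same holds for all large $q$ up to a power of $\log\log q$. For large prime $q$ we also determine the typical minimum Lee distance up to a factor $1+o(1)$, and the typical exponent of the cumulative spectrum above that distance up to $o(1)$, as $q\to\infty$.

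## I. Introduction

The Lee metric [1] measures errors over a cyclic alphabet by their magnitude. It is matched to a family of additive channels [2], and it has been proposed for code-based cryptography [3]. LDPC codes over $\mathbb Z_q:=\mathbb Z/q\mathbb Z$ with unit edge labels [4] are natural sparse codes for this metric.

Bariffi, Bartz, Liva and Rosenthal [5] studied these codes over the constant Lee weight channel and the memoryless Lee channel. They proved RCU bounds for unstructured random codes [5, Sec. III]. For regular LDPC ensembles they bounded the growth rate of the average Lee weight spectrum by a double supremum over types [5, Cor. IV.14], which they evaluated numerically for $q\le4$. The resulting union bound is uninformative above the cutoff rate. Their analysis therefore leaves open how close the LDPC codes come to the RCU bounds.

In this paper we answer this question for every fixed pair of degrees $3\le d_v<d_c$ and every sufficiently large modulus. Put $\rho=d_v/d_c$. Let $H_\delta$ be the growth rate of the Lee ball of radius $\delta n$, and define $\delta^\star$ by $H_{\delta^\star}=\rho\log q$. This number is both the Gilbert–Varshamov (GV) distance and the Shannon limit at the design rate $1-\rho$. We prove the following, where $\Delta=(\rho e^{d_c}+o(1))q^{1-d_v}$.

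- A typical code has at most $\exp(n(H_\delta-\rho\log q+\Delta))$ nonzero words of Lee weight at most $\delta n$, and minimum Lee distance at least $(1-2\Delta)\delta^\star n$ (Theorem IV.1). For prime $q$, both bounds are tight up to terms that vanish as $q$ grows (Theorem IV.3).
- A typical code satisfies the RCU bounds of [5, Cors. III.6 and III.8] at all noise levels simultaneously, with a loss of $\Delta$ in the exponent (Theorem V.1).
- Under maximum likelihood (ML) decoding, the gap to capacity lies between $c(\varphi(q)/q)^{d_c+1}q^{1-d_v}$ and $\Delta$, where $c>0$ and $\varphi$ is Euler's function (Theorem V.4). The exponent $1-d_v$ is therefore optimal.

The required size of $q$ depends only on the degrees, but our proofs make it very large. They do not cover the small moduli simulated in [5], and they do not concern iterative decoding.

Earlier results of this kind take a different limit. Gallager [6], Bennatan and Burshtein [7], and Erez and Miller [8] approach random coding performance over a fixed alphabet by letting the degrees grow. Como and Fagnani [9] computed average type spectra over finite abelian groups and proved linear growth of the minimum distance. The closest work is that of di Pietro, Zémor and Boutros [10] and of Vatedka and Kashyap [11] on low-density Construction-A lattices. They obtain Gaussian capacity and good packings with sufficiently large constant degrees and a prime modulus that grows polynomially with $n$. The idea of combining graph expansion with a large alphabet comes from there. Here the modulus is independent of $n$ and may be composite, variable degree three suffices, and the order of the remaining gap is identified.

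Section II fixes notation and collects standard facts. Section III proves the main estimate, a bound on weighted enumerators. Section IV applies it to the Lee weight spectrum and Section V to the two channels. Section VI concludes.

## II. Preliminaries

Throughout, $d=d_v\ge3$ and $k=d_c>d$ are fixed, and $\rho=d/k$. Logarithms are natural. *With high probability* (whp) refers to $n\to\infty$ with $q$ fixed, and polynomial factors $n^{O(1)}$ may depend on $q$. All other asymptotic notation refers to $q\to\infty$, with constants depending only on $d$, $k$ and parameters declared fixed.

We write $U$ for the group of units of $\mathbb Z_q$, $\tau$ for the number of divisors of $q$, and $\Lambda=q/\varphi(q)$. Both $\tau$ and $\Lambda$ are $q^{o(1)}$, and $r/\varphi(r)\le\Lambda$ for $r\mid q$.

For a distribution $w$ we put $w^n(\mathbf x)=\prod_iw(x_i)$. We use $D(\theta\|\mu)=\sum\theta\log(\theta/\mu)$ also when $\mu$ is not normalized. The words of type $\theta$ have total $w^n$-probability at most $e^{-nD(\theta\|w)}$ [12].

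For a function $\mu$ on $\mathbb Z_q$ let $\hat\mu(a)=\sum_x\mu(x)e^{2\pi iax/q}$. With $k'=k/(k-1)$, the Hausdorff–Young inequality reads
$$\|\hat\mu\|_k:=\Big(\sum_a|\hat\mu(a)|^k\Big)^{1/k}\le\Big(\frac1q\sum_x|q\mu(x)|^{k'}\Big)^{1/k'}.\tag{1}$$

### A. The Lee Metric and Lee Channels

The Lee weight of $a\in\{0,\dots,q-1\}$ is $|a|=\min(a,q-a)$, and $|\mathbf x|=\sum_i|x_i|$. Let $\delta_q$ be the mean weight of a uniform element. For $0<\delta\le\delta_q$, the Boltzmann distribution is $B_\delta(a)=e^{-\beta|a|}/Z$, where $\beta\ge0$ is chosen so that the mean weight is $\delta$. Its entropy is $H_\delta=\beta\delta+\log Z$. Hence
$$B_\delta^n(\mathbf x)=\exp\big(-nH_\delta-\beta(|\mathbf x|-\delta n)\big).\tag{2}$$
As $\delta$ increases, $\beta$ and $B_\delta(0)$ decrease, and $dH_\delta/d\delta=\beta$. We set $H_0=0$ and $H^+_\delta=H_{\min(\delta,\delta_q)}$.

The *constant Lee weight channel* adds a uniformly random vector of Lee weight $t$. The *memoryless Lee channel* adds a vector with law $B_\delta^n$, and has capacity $\log q-H_\delta$.

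We call a distribution $w$ on $\mathbb Z_q$ *unimodal* if $w(a)$ is a nonincreasing function of $|a|$.

**Lemma II.1.** *The distributions $B_\delta$ and $B_\delta*B_\delta$ are unimodal, and $\beta\le1/\delta$. If $\delta=\Theta(q^\rho)$, then*
$$\beta\sim\frac1\delta,\qquad H_\delta=\log(2e\delta)+o(1),\qquad B_\delta(0)\sim\frac1{2\delta},\qquad (B_\delta*B_\delta)(0)\sim\frac1{4\delta}.$$
*In particular, $\delta^\star\sim q^\rho/(2e)$.*

*Proof.* Clearly $B_\delta$ is unimodal, so it is a mixture of uniform distributions on arcs $\{|a|\le j\}$. The overlap of two such arcs is nonincreasing in the Lee distance between their centers. Thus $B_\delta*B_\delta$ is unimodal.

For $\beta>0$, compare $B_\delta$ with the law $\tanh(\beta/2)e^{-\beta|a|}$ on $\mathbb Z$, whose mean absolute value is $1/\sinh\beta\le1/\beta$. The law of the weight under $B_\delta$ arises from the law of that absolute value by multiplying with a nonincreasing function and normalizing. This gives $\delta\le1/\beta$. For $\beta=\Theta(q^{-\rho})$ the truncation at $q/2$ has a superpolynomially small effect, and the asymptotic formulas follow by summing geometric series. ∎

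### B. Low-Density Parity-Check Codes over Integer Residue Rings

We use the ensemble of [5, Sec. IV]. There are $n$ variable nodes with $d$ sockets each and $m=\rho n$ check nodes with $k$ sockets each. The sockets are matched uniformly at random, and each edge receives an independent uniform label from $U$. The code $\mathcal C\subseteq\mathbb Z_q^n$ consists of the words whose labeled sum vanishes at every check. Thus $|\mathcal C|\ge q^{n-m}$.

For a word $\mathbf x$, let $\mathbf x_{\partial j}$ be the $k$-tuple of entries seen at the sockets of check $j$. The next bound is the usual type count behind average spectra [5], [9].

**Lemma II.2.** *Let $\mathcal X$ be finite, let $\mathbf x\in\mathcal X^n$ have type $\theta$, and let $F:\mathcal X^k\to[0,\infty)$. For every $\mu:\mathcal X\to[0,\infty)$ that is positive on the support of $\theta$,*
$$\mathbb E\prod_{j=1}^mF(\mathbf x_{\partial j})\le(nd+1)^{|\mathcal X|}e^{ndD(\theta\|\mu)}\langle F,\mu\rangle^m,\qquad\langle F,\mu\rangle:=\sum_{\mathbf y\in\mathcal X^k}F(\mathbf y)\prod_{i=1}^k\mu(y_i).$$

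*Proof.* The sequence of entries on the check sockets is uniform over a type class of size at least $(nd+1)^{-|\mathcal X|}e^{ndH(\theta)}$. Expanding $\langle F,\mu\rangle^m$ shows that the sum of $\prod_jF$ over this class is at most $\langle F,\mu\rangle^m\prod_a\mu(a)^{-nd\theta(a)}$. ∎

We also need two standard expansion properties. A check is *mixed* for a set $S$ of variable nodes if it has edges both to $S$ and to its complement.

**Lemma II.3.** *There is $\omega_0\in(0,1/2)$ such that for every $\zeta_0\in(0,\omega_0]$ there is $c_0>0$ for which the following holds whp.*

1. *For every nonempty $S$ with $|S|\le\omega_0n$, some check has exactly one edge to $S$.*
2. *Every $S$ with $\zeta_0n\le|S|\le(1-\zeta_0)n$ has at least $c_0m$ mixed checks.*

*Proof.* If a set of size $s$ violates the first property, its edges meet at most $ds/2$ checks. The expected number of such sets is at most
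$$\Big[\frac{en}s\Big(\frac{2em}{ds}\Big)^{d/2}\Big(\frac{ks}{2n}\Big)^d\Big]^s=\big[C(s/n)^{d/2-1}\big]^s$$
for a constant $C$. Since $d\ge3$, the sum over $1\le s\le\omega_0n$ tends to zero for small $\omega_0$.

For the second property, color the variable nodes by membership in $S$, with type $\theta$. Apply Lemma II.2 with $\mu=\theta^{1/k}$, with $F=\lambda\in(0,1)$ on mixed tuples, and with $F=1$ otherwise. Then $\langle F,\mu\rangle\le1+2^k\lambda$. By Markov's inequality, the expected number of violating sets of type $\theta$ is at most
$$n^{O(1)}\exp\Big(n\big[-(d-1-\rho)H(\theta)+2^k\lambda+c_0\log(1/\lambda)\big]\Big).$$
Here $H(\theta)$ is bounded away from zero. Choose first $\lambda$ and then $c_0$ small. ∎

We denote this event by $\mathcal G=\mathcal G(\zeta_0)$. It involves neither $q$ nor the labels. Since the labels are units, on $\mathcal G$ every nonzero codeword has more than $\omega_0n$ nonzero entries.

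## III. Weighted Enumerators of Regular LDPC Code Ensembles

For a distribution $w$ on $\mathbb Z_q$, define
$$\Phi_w(\mathcal C)=\sum_{\mathbf x\in\mathcal C\setminus\{\mathbf 0\}}w^n(\mathbf x).$$
If each nonzero word belonged to the code with probability $q^{-m}$, the mean of $\Phi_w$ would be at most $q^{-m}$. We show that LDPC codes nearly meet this bound when $w$ is unimodal and $w(0)=O(q^{-\rho})$. Nonzero symbols and the zero symbol require different estimates.

### A. The Nonzero Symbols

As in [5, Sec. IV-A], the orbits of $U$ on $\mathbb Z_q$ are $\mathcal O_g=\{a:\gcd(a,q)=g\}$ for $g\mid q$, and $|\mathcal O_g|=\varphi(q/g)$. Given $w$, let $w_*$ be $w$ conditioned on being nonzero. Let $\nu_*$ be obtained by averaging $w_*$ over each orbit.

**Lemma III.1.** *Fix $A\ge1$ and $\sigma>k'$. Uniformly over unimodal $w$ with $\varepsilon:=w(0)\le Aq^{-\rho}$, the following holds for large $q$.*

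1. *For $s\mid q$, we have $0\le1/s-w_*(s\mathbb Z_q)\le\min(1/s,3\varepsilon)$.*
2. *We have $b^k:=\sum_{a\ne0}|\hat\nu_*(a)|^k=o(q^{1-d})$.*
3. *For every function $f$, we have $\|\widehat{f\nu_*}\|_k\le(1+o(1))\|f\|_{L^\sigma(\nu_*)}$.*

*Proof.* Let $v(j)$ be the $w_*$-probability of Lee weight $j\ge1$. This sequence is nonincreasing, and $v(j)\le3\varepsilon$. Moreover $w_*(s\mathbb Z_q)=\sum_{i\ge1}v(is)$. Comparing $v(is)$ with the blocks of $s$ terms that end and begin at $is$ gives
$$1-3\varepsilon(s-1)\le s\,w_*(s\mathbb Z_q)\le1.$$
This proves the first claim.

Let $a$ have additive order $r>1$, and write $\operatorname{mob}$ for the Möbius function. The formula for Ramanujan sums, together with $\sum_{s\mid r}\operatorname{mob}(r/s)=0$, gives
$$\hat\nu_*(a)=\frac1{\varphi(r)}\sum_{s\mid r}\operatorname{mob}(r/s)\big(s\,w_*(s\mathbb Z_q)-1\big).$$
Hence $|\hat\nu_*(a)|\le\tau\min(1,3\varepsilon r)/\varphi(r)$. There are $\varphi(r)$ elements of order $r$, and $\min(1,y)^k\le y^{k-1}$. Therefore
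$$b^k\le\tau^{k+1}(3\Lambda\varepsilon)^{k-1}\le q^{\rho-d+o(1)}=o(q^{1-d}).$$

For the third claim, put $G=q\nu_*$. For $g<q$, the first claim and Möbius inversion give
$$\nu_*(\mathcal O_g)\le\frac1g,\qquad\nu_*(\mathcal O_g)=\sum_{s\mid q/g}\operatorname{mob}(s)\,w_*(gs\mathbb Z_q)\le\frac{\varphi(q/g)}q+3\tau\varepsilon.$$
Thus $G\le\Lambda$ everywhere, and $G\le1+3\tau\Lambda\varepsilon g=1+o(1)$ on the orbits with $g\le q^{\rho/2}$. The other orbits have total $\nu_*$-mass at most $\tau q^{-\rho/2}$. Consequently $\mathbb E_{\nu_*}G^p\le1+o(1)$ for every fixed $p>0$. By (1) and Hölder's inequality, with $p=(k'-1)/(1-k'/\sigma)$,
$$\|\widehat{f\nu_*}\|_k^{k'}\le\mathbb E_{\nu_*}\big[|f|^{k'}G^{k'-1}\big]\le\|f\|^{k'}_{L^\sigma(\nu_*)}\big(\mathbb E_{\nu_*}G^p\big)^{1-k'/\sigma}.\qquad∎$$

### B. The Zero Symbol

A check that sees only zeros is always satisfied, whereas a generic check is satisfied with probability about $1/q$. To compensate, we reduce the mass of zero in the measure $\mu$ of Lemma II.2. For $\zeta\in[0,1]$ and $\varepsilon>0$, define
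$$z(\zeta)=\min\{\zeta,(\zeta/q)^{1/k}\},\qquad J(\zeta,\varepsilon)=\zeta\log\frac\zeta\varepsilon-\zeta+\varepsilon,$$
$$L(\zeta,\varepsilon)=d\zeta\log\frac\zeta{z(\zeta)}-J(\zeta,\varepsilon),$$
where the logarithmic terms vanish at $\zeta=0$. Note that $qz(\zeta)^k\le\zeta$ and $J\ge0$. For probability distributions, $D(\theta\|\nu)=\sum_aJ(\theta(a),\nu(a))$.

**Lemma III.2.** *Fix $A\ge1$ and $M,\eta>0$, and let $0<\varepsilon\le Aq^{-\rho}$. Then $L(\zeta,\varepsilon)\le(1+\log A)\zeta$ for all $\zeta$. Moreover, there is a constant $\zeta_1>0$ such that, for large $q$ and $\zeta\le\zeta_1$,*
$$L(\zeta,\varepsilon)+Mqz(\zeta)^k\le M(1+\eta)^kq\varepsilon^k.\tag{3}$$

*Proof.* If $z(\zeta)<\zeta$, substitution gives
$$L(\zeta,\varepsilon)\le\zeta\big[(d-1-\rho)\log\zeta+1+\log A\big].$$
This implies the first claim. Since $qz(\zeta)^k\le\zeta$, it also makes the left side of (3) nonpositive for small $\zeta$.

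If $z(\zeta)=\zeta$, then $L=-J\le0$, and we distinguish three ranges.

- For $\zeta\le(1+\eta)\varepsilon$, inequality (3) is immediate.
- For $\zeta\ge e^{M+1}\varepsilon$, we have $J\ge M\zeta\ge Mq\zeta^k$.
- In between, $J$ is at least a positive constant times $\varepsilon$. It dominates $Mq\zeta^k=O(\varepsilon q^{1+\rho-d})=o(\varepsilon)$. ∎

### C. The Enumerator Bound

**Theorem III.3.** *Fix $A\ge1$ and $\eta>0$. There are $\zeta_0>0$ and $q_0$ such that, for every $q\ge q_0$ and uniformly over unimodal $w$ with $\varepsilon=w(0)\le Aq^{-\rho}$,*
$$\mathbb E\big[\mathbf 1_{\mathcal G(\zeta_0)}\Phi_w(\mathcal C)\big]\le n^{O(1)}q^{-m}\exp\big(n(\rho q\varepsilon^k+\eta q^{1-d})\big).$$

*Proof.* For $\mathbf y\in\mathbb Z_q^k$, let $K(\mathbf y)=q\,\mathbb P(\sum_ih_iy_i=0)$, where the $h_i$ are independent uniform units. Then
$$\mathbb P(\mathbf x\in\mathcal C\mid\text{graph})=q^{-m}\prod_jK(\mathbf x_{\partial j}).$$
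We split the sum according to the fraction $\zeta$ of zeros in $\mathbf x$. Step 1 applies to every constant $\zeta_0\in(0,\omega_0]$, and Step 2 determines $\zeta_0$.

*Step 1: words with $\zeta>\zeta_0$.* Each $h_iy_i$ is uniform on its orbit, so $K(\mathbf y)\le\Lambda\min_i\gcd(y_i,q)$. Define $\psi(0)=q^\rho$ and $\psi(a)=\gcd(a,q)$ for $a\ne0$.

Suppose that $\mathbf y$ has $l$ nonzero entries and $\min_i\gcd(y_i,q)=q^\xi$. Then $\prod_i\psi(y_i)^{1/d}\ge q^{(k-l)/k+\xi l/d}$, and
$$\frac{k-l}k+\frac{\xi l}d-\xi=(1-\xi)\frac{k-l}k+\xi l\Big(\frac1d-\frac1k\Big).$$
This is nonnegative, and it is at least $1/(dk)$ when $0<l<k$.

On $\mathcal G$, a nonzero word with $\zeta\ge1-\omega_0$ is never a codeword. For each remaining word, its zero set has at least $c_0m$ mixed checks. Every entry occupies $d$ sockets, so
$$\prod_jK(\mathbf x_{\partial j})\le\Lambda^mq^{-c_0m/(dk)}\prod_{i=1}^n\psi(x_i).$$
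By Lemma III.1, $w(\mathcal O_g)\le1/g$ for $g<q$, and hence $\mathbb E_w\psi\le A+\tau$. These words therefore contribute at most
$$q^{-m}\big[\Lambda^\rho q^{-c_0/k^2}(A+\tau)\big]^n,$$
which is at most $q^{-m}$ for large $q$.

*Step 2: words with $\zeta\le\zeta_0$.* The function $K$ depends only on orbits, so we group words by their orbit type. We identify measures on orbits with $U$-invariant measures on $\mathbb Z_q$, which preserves divergences. Write the type and the orbit average of $w$ as
$$\theta=\zeta\mathbf 1_0+(1-\zeta)\theta_*,\qquad\nu=\varepsilon\mathbf 1_0+(1-\varepsilon)\nu_*.$$
Put $D_*=D(\theta_*\|\nu_*)$. Types with $D_*=\infty$ contribute nothing.

Let $\alpha=2/(d+k)$ and $\sigma=1/(1-\alpha)$. Then $1/k<\alpha<1/d$ and $k'<\sigma<3/2$. We choose
$$f=(\theta_*/\nu_*)^{1-\alpha},\qquad z=z(\zeta),\qquad\mu=z\mathbf 1_0+(1-\zeta)f\nu_*.$$
Then $\|f\|_{L^\sigma(\nu_*)}=1$ and $0\le\hat\mu(0)\le1$. Since $\mu$ is $U$-invariant,
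$$\langle K,\mu\rangle=\sum_a\hat\mu(a)^k\le\|\hat\mu\|_k^k.$$
By Lemma II.2, the type $\theta$ contributes at most $n^{O(1)}q^{-m}e^{n\Psi}$, where
$$\Psi=dD(\theta\|\mu)-D(\theta\|\nu)+\rho\log\|\hat\mu\|_k^k.$$
We have
$$D(\theta\|\mu)=\zeta\log(\zeta/z)+(1-\zeta)\alpha D_*,\qquad D(\theta\|\nu)\ge J(\zeta,\varepsilon)+(1-\zeta)D_*.$$
With $c_1=(1-d\alpha)/2>0$ and $\zeta\le1/2$, this gives
$$\Psi\le L(\zeta,\varepsilon)-c_1D_*+\rho\log\|\hat\mu\|_k^k.\tag{4}$$

Choose $\eta_1>0$ with $((1+\eta_1)^{k+1}-1)A^k\le\eta/2$. We require $\zeta_0\le\zeta_1$, where $\zeta_1$ is given by Lemma III.2 for the parameters $A$, $M=\rho(1+\eta_1)$ and $\eta_1$.

Suppose first that $D_*\le1/2$. The inequality $|f-1|^\sigma\le|f^\sigma-1|$ and Pinsker's inequality give
$$\|f-1\|_{L^\sigma(\nu_*)}\le(2D_*)^{1/(2\sigma)}\le(2D_*)^{1/3}.$$
Write $\mu=z\mathbf 1_0+(1-\zeta)\nu_*+(1-\zeta)(f-1)\nu_*$ and apply the triangle inequality on the nonzero frequencies. By Lemma III.1 and $k\ge4$,
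$$\|\hat\mu\|_k^k\le1+\big(zq^{1/k}+b+2(2D_*)^{1/3}\big)^k\le1+(1+\eta_1)qz^k+C\big(b^k+D_*^{4/3}\big),$$
where $C$ depends only on $k$ and $\eta_1$. Fix $D_0\in(0,1/2]$ with $CD_0^{1/3}\le c_1$. For $D_*\le D_0$ and large $q$, inequalities (3) and (4) yield
$$\Psi\le\rho(1+\eta_1)^{k+1}q\varepsilon^k+Cb^k\le\rho q\varepsilon^k+\eta q^{1-d}.$$

For $D_*>D_0$ we use Lemma III.1 directly:
$$\|\hat\mu\|_k\le zq^{1/k}+1+o(1)\le1+\zeta_0^{1/k}+o(1).$$
By (3), $L(\zeta,\varepsilon)\le o(1)$. Hence (4) gives $\Psi\le-c_1D_0+d\zeta_0^{1/k}+o(1)$. This is negative for large $q$ if we also require $d\zeta_0^{1/k}\le c_1D_0/2$.

All requirements on $\zeta_0$ are independent of $q$. Summing over the polynomially many types completes the proof. ∎

From now on we fix $\eta>0$ and put
$$\Delta=(\rho e^k+\eta)\,q^{1-d}.$$

**Corollary III.4.** *There is a constant $\kappa\in(0,1/2)$ with the following property for large $q$. For each $n$, take a deterministic family of $n^{O(1)}$ unimodal distributions with $w(0)\le(1+2\kappa)eq^{-\rho}$. Then whp every member satisfies*
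$$\Phi_w(\mathcal C)\le n^{-1}q^{-m}e^{n\Delta}.$$

*Proof.* Choose $\kappa$ with $\rho e^k(1+2\kappa)^k\le\rho e^k+\eta/3$. Apply Theorem III.3 with $\eta/3$, followed by Markov's inequality and a union bound. ∎

## IV. Lee Weight Spectrum of a Typical Regular LDPC Code

Let
$$V_\delta(\mathcal C)=\big|\{\mathbf x\in\mathcal C\setminus\{\mathbf 0\}:|\mathbf x|\le\delta n\}\big|$$
be the cumulative Lee weight spectrum, and let $d_{\mathsf L}(\mathcal C)$ be the minimum Lee distance.

### A. Upper Bound for All Large Moduli

**Theorem IV.1.** *For every $q\ge q_0(d,k,\eta)$, whp*
$$V_\delta(\mathcal C)\le\exp\big(n(H^+_\delta-\rho\log q+\Delta)\big)\quad\text{for all }\delta>0,$$
*and $d_{\mathsf L}(\mathcal C)\ge(1-2\Delta)\delta^\star n$.*

*Proof.* Put $\delta_1=(1-\kappa)\delta^\star$. Consider the distributions $B_\delta$ where $\delta$ is $\delta_1$, $\delta_q$, or a multiple of $1/n$ between them. By Lemma II.1 and monotonicity of $B_\delta(0)$, Corollary III.4 applies to this family. Equation (2) gives $V_\delta\le e^{nH_\delta}\Phi_{B_\delta}$, which proves the bound at these values.

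Since $H_{\delta_1}\le\rho\log q-\kappa+o(1)$, we get $V_{\delta_1}<1$. Thus $V_\delta=0$ for $\delta\le\delta_1$. For $\delta\ge\delta_q$, use $V_\delta\le q^n\Phi_{B_{\delta_q}}$. The remaining values follow by rounding $\delta n$ down.

Finally, concavity of $H_\delta$ and Lemma II.1 give $H_{(1-2\Delta)\delta^\star}\le\rho\log q-(2-o(1))\Delta$. Hence $V_{(1-2\Delta)\delta^\star}=0$. ∎

### B. Lower Bound for Large Prime Moduli

Second moments of binary LDPC spectra were studied by Rathi [13] and by Barak and Burshtein [14]. Silas [15] also discards codes with low-weight words in a second moment computation. Our estimate loses a small exponential factor. We remove this loss by concentration of measure, following an idea of Frieze [16], which we apply to random rescalings of the coordinates.

**Lemma IV.2.** *There are constants $\zeta_0,C_1>0$ such that the following holds for large prime $q$. Let $w$ be a distribution with $0<w(a)\le4q^{-\rho}$ for all $a$. Let $S_2(\mathcal C)$ be the sum of $w^n(\mathbf y)w^n(\mathbf y')$ over linearly independent pairs of codewords with at most $2n/q$ common zeros. Then*
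$$\mathbb E\big[\mathbf 1_{\mathcal G(\zeta_0)}S_2(\mathcal C)\big]\le n^{O(1)}q^{-2m}\exp\big(C_1nq^{1+\rho-d}\big).$$

*Proof.* Give position $i$ the color $o$ if $(y_i,y_i')=(0,0)$. Otherwise its color is the line $\ell\subset\mathbb Z_q^2$ spanned by $(y_i,y_i')$. Let $\theta$ be the color type, so that $\theta_o\le2/q$. Let $\nu$ be the color distribution under $w\otimes w$. On any line one coordinate determines the other, so $\nu_\ell\le4q^{-\rho}$.

Let $K_2$ be $q^2$ times the probability, over the labels, that a check is satisfied by both words. It depends only on the colors. If the $k$ pairs at the check span a space of dimension $r$, then
$$K_2\le q^2(q-1)^{-r}\le4q^{2-r}.\tag{5}$$
Take $\zeta_0=\min(\omega_0,\zeta_1)$, with $\zeta_1$ from Lemma III.2 for $A=4$, $M=2^k$ and $\eta=1$. We bound the contribution of each type by $n^{O(1)}q^{-2m}e^{n\Psi}$.

*Case 1: $\theta_\ell\le\zeta_0$ for every $\ell$.* Put $\mu_o=\theta_o$ and $\mu_\ell=z(\theta_\ell)$. Spread each $\mu_\ell$ uniformly over $\ell\setminus\{0\}$. The resulting measure on $\mathbb Z_q^2$ has mass at most one. Each line $\ell$ is the kernel of $q-1$ nontrivial characters, at which the Fourier transform equals
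$$\mu_o+\mu_\ell-\frac1{q-1}\sum_{\ell'\ne\ell}\mu_{\ell'}.$$
This has absolute value at most $\mu_\ell+2/q$. Therefore
$$\langle K_2,\mu\rangle\le1+2^kq\sum_\ell\mu_\ell^k+O(q^{2-k}).$$
Lemmas II.2 and III.2 give
$$\Psi\le\sum_\ell\big[L(\theta_\ell,\nu_\ell)+2^kq\mu_\ell^k\big]+O(q^{2-k})\le4^kq\sum_\ell\nu_\ell^k+O(q^{2-k}).$$
Since $\sum_\ell\nu_\ell^k\le(4q^{-\rho})^{k-1}$ and $k\ge d+1$, this is $O(q^{1+\rho-d})$.

*Case 2: $\theta_\ell>\zeta_0$ for some $\ell$.* The set $S$ of positions colored $o$ or $\ell$ is the zero set of a nonzero linear combination of $\mathbf y$ and $\mathbf y'$. On $\mathcal G$ we may thus assume $|S|\le(1-\omega_0)n$, so $S$ has at least $c_0m$ mixed checks. Counting edges, at most $(\theta_o+\theta_\ell-c_0/k)m$ checks have all their edges in $S$.

Let $F=K_2/q$ on tuples colored only by $o$ and $\ell$, and let $F=K_2$ otherwise. On $\mathcal G$,
$$\prod_jK_2\le q^{(\theta_o+\theta_\ell-c_0/k)m}\prod_jF.$$
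Choose $\mu$ as in Case 1, except that $\mu_\ell=\theta_\ell$. By (5) and $q\mu_{\ell'}^k\le\theta_{\ell'}$ for $\ell'\ne\ell$,
$$\langle F,\mu\rangle\le4+4q\mu_o^k+4q\sum_{\ell'\ne\ell}(\mu_{\ell'}+\mu_o)^k=O(1).$$
Lemma II.2 now gives
$$\Psi\le\sum_{\ell'\ne\ell}L(\theta_{\ell'},\nu_{\ell'})+\big[\rho\theta_\ell\log q-J(\theta_\ell,\nu_\ell)\big]-\frac{\rho c_0}k\log q+O(1).$$
The sum is at most $1+\log4$ by Lemma III.2. The bracket is at most $\theta_\ell\log(4e/\theta_\ell)=O(1)$. Hence $\Psi<0$ for large $q$. ∎

**Theorem IV.3.** *There is $C=C(d,k)$ such that, for every sufficiently large prime $q$ and every fixed $\delta\in[(1+Cq^{-\rho/2})\delta^\star,\delta_q]$, whp*
$$-Cq^{-\rho/2}\le\frac1n\log V_\delta(\mathcal C)-(H_\delta-\rho\log q)\le\Delta.$$
*In particular, whp*
$$1-2\Delta\le\frac{d_{\mathsf L}(\mathcal C)}{\delta^\star n}\le1+Cq^{-\rho/2}.$$

*Proof.* By Theorem IV.1, only the lower bound on $V_\delta$ remains. Let $C_2$ be a large constant, and put $C=C_2+2$ and $\delta_0=(1-C_2q^{-\rho/2})\delta$. For large $q$ we have $\delta_0\ge(1+q^{-\rho/2})\delta^\star$. Lemma II.1 then gives
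$$\varepsilon:=B_{\delta_0}(0)\le3q^{-\rho},\qquad H_{\delta_0}\ge\rho\log q+\tfrac12q^{-\rho/2}.$$
Let $B_*$ be $B_{\delta_0}$ conditioned on being nonzero, and put $w=q^{-1}\mathbf 1_0+(1-q^{-1})B_*$. Since $\varepsilon\ge1/q$, we have $w\le B_{\delta_0}/(1-\varepsilon)\le4q^{-\rho}$ pointwise.

Let $\mathcal T$ be the set of words with at most $2n/q$ zeros and with Lee weight within $4q^{-\rho}\delta_0n$ of $\delta_0n$. By (2) and $\beta\delta_0\le1$, every $\mathbf y\in\mathcal T$ satisfies
$$w^n(\mathbf y)\le P_0:=\exp\big(-n(H_{\delta_0}-8q^{-\rho})\big)\le q^{-m}.\tag{6}$$
Let $\mathbf u$ be uniform on $U^n$ and independent of the code. Write $\mathbf u\mathcal C$ for the code obtained by multiplying coordinatewise by $\mathbf u$. Given the graph, it has the same law as $\mathcal C$. We study
$$S(\mathbf u)=\sum_{\mathbf y\in\mathbf u\mathcal C\cap\mathcal T}w^n(\mathbf y).$$

*First moment.* We first show that most codewords have few zeros. Let $w'$ have mass $2/q$ at zero and be constant elsewhere. It is unimodal, and a word with at least $2n/q$ zeros has
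$$w'^{\,n}(\mathbf x)\ge q^{-n}e^{nJ(2/q,1/q)}\ge q^{-n}e^{n/(3q)}.$$
By Corollary III.4, whp there are at most $1+q^{n-m}e^{n(\Delta-1/(3q))}$ such codewords. As $\Delta=O(q^{-2})$, they form a vanishing fraction of $\mathcal C$.

For any other codeword $\mathbf x$,
$$\mathbb E_{\mathbf u}\big[w^n(\mathbf{ux})\mathbf 1_{\mathcal T}(\mathbf{ux})\big]=q^{-n}\,\mathbb P(\mathbf Y\in\mathcal T),$$
where $\mathbf Y$ vanishes off the support of $\mathbf x$ and has independent entries with law $B_*$ on it. The mean of $|\mathbf Y|/(\delta_0n)$ lies in $[1-2/q,1/(1-\varepsilon)]$. By Chebyshev's inequality, $\mathbb P(\mathbf Y\in\mathcal T)\to1$ uniformly in $\mathbf x$. Hence whp
$$\mathbb E_{\mathbf u}S\ge q^{-m}/2.$$

*Second moment.* By (6), the linearly dependent pairs contribute at most $q^{1-m}S$ to $S^2$. The independent pairs contribute at most $S_2(\mathbf u\mathcal C)$. Put $\gamma=2C_1q^{1+\rho-d}$. Lemma IV.2 and Markov's inequality show that whp
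$$\mathbb E_{\mathbf u}S^2\le n^{O(1)}e^{n\gamma/2}(\mathbb E_{\mathbf u}S)^2.$$
Fix a code satisfying both moment bounds. By the Paley–Zygmund inequality, the set $\mathcal A=\{\mathbf u:S(\mathbf u)\ge q^{-m}/4\}$ has probability at least $e^{-n\gamma}$ for large $n$. For $\mathbf u\in\mathcal A$, the code $\mathbf u\mathcal C$ has at least $q^{-m}/(4P_0)$ words in $\mathcal T$.

*Concentration.* Changing one coordinate changes the Hamming distance from $\mathbf u$ to $\mathcal A$ by at most one. By the bounded differences inequality [17], this distance deviates from its mean by $s$ in a given direction with probability at most $e^{-2s^2/n}$. Its mean is therefore at most $n\sqrt{\gamma/2}$, and whp it is at most $n\sqrt\gamma$.

Changing that many coordinates of $\mathbf u$ changes the Lee weight of each word $\mathbf{ux}$ by at most $nq\sqrt\gamma/2$. Since $d\ge3$,
$$q\sqrt\gamma=O(q^{\rho/2})=O(q^{-\rho/2}\delta^\star).$$
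For large $C_2$ we thus have $(1+4q^{-\rho})\delta_0+q\sqrt\gamma/2\le\delta$. It follows that whp $V_\delta(\mathbf u\mathcal C)\ge q^{-m}/(4P_0)$, and the same holds for $\mathcal C$.

Finally, $dH_\delta/d\delta\le1/\delta$ gives $H_\delta-H_{\delta_0}\le\log(\delta/\delta_0)\le(C_2+1)q^{-\rho/2}$. The claim follows. ∎

## V. Performance of LDPC Codes over the Lee Channels

### A. Random Coding Union Bounds

Let $P_B(\mathcal C,t)$ be the block error probability under minimum distance decoding over the constant Lee weight channel of weight $t$. Ties count as errors.

**Theorem V.1.** *For every $q\ge q_0(d,k,\eta)$, whp the following holds for all $t$:*
$$P_B(\mathcal C,t)\le\exp\Big(-n\big[\rho\log q-H^+_{t/n}-\Delta\big]^+\Big),$$
*where $[x]^+=\max(x,0)$.*

*Proof.* Put $\delta=t/n$. For $\delta\ge\delta^\star$ the bound is trivial. For $\delta\le(1-\kappa)\delta^\star/2$, Theorem IV.1 gives $2t<d_{\mathsf L}(\mathcal C)$, so no error occurs.

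In the remaining range, put $w=B_\delta*B_\delta$. By Lemma II.1, Corollary III.4 applies to these distributions. An error vector $\mathbf e$ causes a failure only if some $\mathbf e'\ne\mathbf e$ satisfies $|\mathbf e'|\le t$ and $\mathbf e-\mathbf e'\in\mathcal C$. By (2), each such pair has probability at least $e^{-2nH_\delta}$ under $B_\delta^n\otimes B_\delta^n$. Under this law, the difference of the two vectors has law $w^n$. The number of such pairs is therefore at most $e^{2nH_\delta}\Phi_w(\mathcal C)$.

Again by (2), the Lee sphere of radius $t$ has size $e^{nH_\delta}\,\mathbb P(|\mathbf E|=t)$, where $\mathbf E$ has law $B_\delta^n$. The weight $|\mathbf E|$ is a sum of independent, identically distributed bounded variables of span one, and its mean is $t$. For fixed $q$, the parameter $\beta$ ranges over a compact interval. The local limit theorem thus gives $\mathbb P(|\mathbf E|=t)\ge1/n$ for large $n$, uniformly in $t$. Consequently
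$$P_B(\mathcal C,t)\le ne^{nH_\delta}\Phi_w(\mathcal C)\le e^{n(H_\delta-\rho\log q+\Delta)}.\qquad∎$$

**Corollary V.2.** *For every $q\ge q_0(d,k,\eta)$, whp the ML block error probability over every memoryless Lee channel with $\delta\le\delta_q$ is at most*
$$\mathbb E\exp\Big(-n\big[\rho\log q-H^+_{|\mathbf E|/n}-\Delta\big]^+\Big),$$
*where $\mathbf E$ has law $B_\delta^n$.*

*Proof.* Given its Lee weight, $\mathbf E$ is uniform on a Lee sphere. Average Theorem V.1 over this weight, and note that ML decoding does at least as well as minimum distance decoding. ∎

With $\Delta=0$, these are the bounds of [5, Cors. III.6 and III.8] for unstructured random codes at the design rate.

### B. The Maximum Likelihood Threshold

To bound the threshold from above, we use Gallager's observation that biased syndrome symbols force a gap to capacity [6]. Here the bias comes from a small fraction of the checks.

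Put $T=q/(4\pi k\delta^\star)=\Theta(q^{1-\rho})$ and $I=\{a\in U:|a|\le T\}$. Call a label vector $\mathbf h\in U^k$ *short* if $a\mathbf h\in I^k$ for some $a\in U$.

**Lemma V.3.** *For large $q$, a uniform label vector is short with probability $p_{\mathrm s}=\Omega(\Lambda^{-k-1}q^{1-d})$.*

*Proof.* Inclusion–exclusion gives $|I|=2T/\Lambda+O(\tau)\ge T/\Lambda$. The short vectors form the image of the map $(a,\mathbf t)\mapsto a\mathbf t$ on $U\times I^k$. This map has $\varphi(q)N$ colliding ordered pairs, where $N=\sum_{c\in U}|I\cap cI|^k$. By the Cauchy–Schwarz inequality,
$$p_{\mathrm s}\ge\varphi(q)^{1-k}|I|^{2k}/N.\tag{7}$$

For $c\in U$, consider the lattice $\mathcal L_c=\{(x,y)\in\mathbb Z^2:y\equiv cx\bmod q\}$, which has determinant $q$. Let $\lambda_c\le\lambda_c'$ be its successive minima in the maximum norm. By Minkowski's second theorem, $q/2\le\lambda_c\lambda_c'\le q$. A planar lattice has $O((1+T/\lambda_c)(1+T/\lambda_c'))$ points in $[-T,T]^2$, and only the origin if $\lambda_c>T$. Hence
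$$|I\cap cI|=O(T/\lambda_c+T^2/q).$$

A shortest vector $(x,y)$ has $x\ne0$, because $\lambda_c\le\sqrt q<q$. It belongs to $\mathcal L_c$ for at most $\gcd(x,q)\le|x|$ values of $c$. There are $8\lambda$ integer vectors of norm $\lambda$, so at most $8\lambda^2$ values of $c$ have $\lambda_c=\lambda$. Since $k\ge4$ and $q(T/q)^k=O(q^{1-d})$,
$$N=O\Big(T^k\sum_{\lambda\ge1}\lambda^{2-k}+T^kq(T/q)^k\Big)=O(T^k).$$
Substitution in (7) gives $p_{\mathrm s}=\Omega(\Lambda^{-k-1}q(T/q)^k)$, as claimed. ∎

Let $\delta_{\mathsf{ML}}$ be the supremum of those $\delta\le\delta_q$ for which the ensemble average of the ML block error probability over the memoryless Lee channel tends to zero. Let
$$\Gamma=(\log q-H_{\delta_{\mathsf{ML}}})-(1-\rho)\log q$$
be the gap between the capacity at $\delta_{\mathsf{ML}}$ and the design rate.

**Theorem V.4.** *There is $c=c(d,k)>0$ such that, for every $q\ge q_0(d,k,\eta)$,*
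$$c\Big(\frac{\varphi(q)}q\Big)^{k+1}q^{1-d}\le\Gamma\le(\rho e^k+\eta)\,q^{1-d}.$$
*Moreover, $1-\delta_{\mathsf{ML}}/\delta^\star\sim\Gamma$ as $q\to\infty$.*

*Proof.* If $H_\delta<\rho\log q-\Delta$, the bound of Corollary V.2 tends to zero by the law of large numbers. Thus $\Gamma\le\Delta$.

For the converse, fix the labeled graph. Let $\mathbf X$ be a uniform codeword, $\mathbf Y=\mathbf X+\mathbf E$ the channel output, and $\mathbf S=(S_1,\dots,S_m)$ the syndrome of $\mathbf E$. Given $\mathbf S$, the output is uniform on a coset of $\mathcal C$ and independent of $\mathbf E$. Fano's inequality therefore gives, for the ML error probability $P_B$,
$$\log2+P_B\,n\log q\ge H(\mathbf X\mid\mathbf Y)=H(\mathbf E\mid\mathbf S)\ge nH_\delta-\sum_jH(S_j).\tag{8}$$
This rules out every $\delta>\delta^\star$.

Now let $\delta\le\delta^\star$. For $x\in I$,
$$\hat B_\delta(x)\ge1-2\pi|x|\delta/q\ge1-1/(2k).$$
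Suppose that check $j$ has $k$ distinct neighbors and a short label vector $\mathbf h$, with $a\mathbf h\in I^k$. Then
$$\mathbb E\,e^{2\pi iaS_j/q}=\prod_{l=1}^k\hat B_\delta(ah_l)\ge\frac12.$$
The law of $S_j$ thus has $\ell^1$-distance at least $1/2$ from the uniform law. By Pinsker's inequality, $H(S_j)\le\log q-1/8$.

A given check has distinct neighbors whp, and its labels are independent of the graph. Averaging (8) over the ensemble gives
$$\log q\cdot\liminf_{n\to\infty}\mathbb EP_B\ge H_\delta-\rho\log q+\rho p_{\mathrm s}/8.$$
Hence $\Gamma\ge\rho p_{\mathrm s}/8$, and Lemma V.3 yields the lower bound.

The last statement follows from $\Gamma=H_{\delta^\star}-H_{\delta_{\mathsf{ML}}}\to0$ and $dH_\delta/d\delta\sim1/\delta$ for $\delta=\Theta(q^\rho)$. ∎

For prime powers we have $\varphi(q)/q\ge1/2$, so $\Gamma=\Theta(q^{1-d})$. In particular, the loss $\Delta$ in Theorem V.1 cannot be replaced by $o(q^{1-d})$. In general $\varphi(q)/q=\Omega(1/\log\log q)$.

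**Example V.5.** Consider the $(3,6)$ ensemble over $\mathbb Z_q$ with $q=2^s$ and $s\to\infty$. Here $\delta^\star\sim\sqrt q/(2e)$. A typical code has minimum Lee distance at least $(1-O(q^{-2}))\delta^\star n$, and the ML threshold is $(1-\Theta(q^{-2}))\delta^\star$.

## VI. Conclusions

For fixed degrees $3\le d_v<d_c$ and every sufficiently large modulus, a typical regular LDPC code satisfies the spectrum bound and the RCU bounds of a random code, with a loss of $O(q^{1-d_v})$ in the exponent. For the RCU bounds this order is optimal over prime powers, and optimal up to a power of $\log\log q$ in general. For large prime moduli, the typical minimum Lee distance is the GV distance up to a factor that tends to one.

Three questions remain open: whether Theorem IV.3 holds for composite moduli, what the leading constant of the gap to capacity is, and whether comparable bounds can be proved for moduli of practical size.
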